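# Causal Factor Models without Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Wang (2026) give normal inference for the systematic causal effect in a factor model. They impose up to five restrictions on the relative numbers of treated units, controls and periods. We construct an instrumental-variable estimator that needs one restriction only: error autocovariances at lags proportional to the sample length must be small relative to the standard error. This holds automatically in two of their three cases, and in all three under moving-average errors. The resulting confidence interval remains valid where the delta method degenerates. Under polynomially decaying autocovariances, the estimator is minimax rate-optimal and the remaining restriction is necessary. When treated units greatly outnumber controls, one further regression gives a faster rate than that of Bai and Wang.

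## 1. Introduction

Factor models are a standard tool for evaluating policies when units follow different trends. They motivate synthetic control (Abadie, Diamond and Hainmueller, 2010) and underlie the imputation estimators of Gobillon and Magnac (2016) and Xu (2017). Bai and Wang (2026) model both potential outcomes in this way. Their target is the change in the systematic part of the outcome of one unit at one date.

Let there be $n_0$ treated units, $n_1$ controls, $T_0$ periods before the intervention and $T_1$ after it, with $T=T_0+T_1$. The main theorem of Bai and Wang, their Proposition 1, establishes asymptotic normality under

$$\sqrt{n_1}/T\to0,\qquad \sqrt T/n_1\to0. \tag{1.1}$$

It distinguishes three cases, according to $n_0$ and the factor $f_t$ at the date of interest: (a) $n_0$ is fixed; (b) $n_0\to\infty$ and $f_t\ne0$; (c) $n_0\to\infty$ and $f_t=0$. Case (c) also requires

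$$\sqrt{n_0T_d}/T\to0,\qquad n_0/n_1\to0,\qquad \sqrt{n_0T_d}/n_1\to0,\qquad d=0,1. \tag{1.2}$$

These conditions exclude long series with a modest number of controls, as well as very wide panels. They also have real force. If $\sqrt T/n_1\to\infty$, the test can reject a true null of no effect with probability tending to one.

This paper has three results. First, we replace (1.1) and (1.2) by a single condition on serial correlation at lags of order $T$. In cases (a) and (b) the condition always holds, so $n_1$, $T_0$ and $T_1$ may diverge at arbitrary rates. One confidence interval covers all three cases and all sequences between them. Where the original theorem applies, there is no first-order loss of precision.

Second, we prove a lower bound that matches our rate term by term when autocovariances decay polynomially. It shows that no estimator can dispense with the remaining condition.

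Third, we use the treated units to estimate $f_t$ as well. In case (b), with pervasive loadings, this lowers the contribution of factor estimation to the variance from order $1/n_1$ to order $1/(n_0+n_1)$.

Section 2 gives the model and discusses related work. Section 3 explains the identification argument. Section 4 presents the estimators and the results, and Section 5 concludes. Assumptions, standard errors and proofs are in the Appendix.

## 2. Modeling the Potential Outcomes

Let $n=n_0+n_1$, $\mathcal T_0=\{1,\dots,T_0\}$ and $\mathcal T_1=\{T_0+1,\dots,T\}$. The observed outcomes are

$$
\begin{aligned}
Y_{js}&=\lambda_j(d)'f_s+X_{js}'\beta_d+\varepsilon_{js}, && j\le n_0,\ s\in\mathcal T_d,\ d=0,1,\\
Y_{ks}&=\lambda_k'f_s+X_{ks}'\beta_c+\varepsilon_{ks}, && k>n_0,\ s\le T.
\end{aligned}
$$

The number of factors $r$ is fixed and known. The number of covariates $p\ge0$ is fixed. Errors are independent across units, and may be heteroskedastic and serially correlated. Bai and Wang's model has $\beta_c=\beta_0$. Neither their estimator nor ours uses this equality, so we leave $\beta_c$ free.

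Fix $i\le n_0$ and $t\in\mathcal T_1$. The systematic causal effect is

$$\tau_{it}^*=\alpha_i'f_t+X_{it}'(\beta_1-\beta_0),\qquad \alpha_i=\lambda_i(1)-\lambda_i(0).$$

Put $T_*=\min(T_0,T_1)$ and $n_*=\min(n_0,n_1)$. The order of the sampling error will be

$$\delta_{it}=\frac{\|f_t\|}{\sqrt{T_*}}+\frac{\|\alpha_i\|}{\sqrt{n_1}}+\frac{\|X_{it}\|}{\sqrt{n_0T_*}}+\pi,\qquad \pi=\frac1{\sqrt{n_1T_*}}.$$

Let $c_{su}$ bound the absolute covariance of $\varepsilon_{ks}$ and $\varepsilon_{ku}$, with $\max_s\sum_uc_{su}\le M$. The order of the bias will be

$$\rho=\max_s\frac1T\sum_{u:\,|u-s|\ge T/5}c_{su}.$$

Always $\rho\le M/T$. For moving averages of order below $T/5$, $\rho=0$. For stable ARMA errors, $\rho$ is exponentially small in $T$.

### 2.1 Relationship with Least Squares Estimation

Bai and Wang estimate the factors from the controls by the method of Bai (2009). They then run least squares on the estimated factors, as in Bai and Ng (2006). This produces biases of orders $1/n_1$ and $1/T$.

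If $f_t$ and $\alpha_i$ both stay away from zero, sampling error dominates these biases. That is why the common-component theorem of Bai (2003) needs no growth condition. The difficulty arises when $\alpha_i$ or $f_t$ is small, which includes the null of no effect.

**Example 1.** Let $r=n_0=1$, $p=0$ and $T_0=T_1$. Set all loadings to one, so that $\tau_{it}^*=0$. Let the errors be i.i.d. $N(0,1)$, and let $f_s=1$ on $\mathcal T_0$ and $f_s=2$ on $\mathcal T_1$. If $n_1\to\infty$ and $\sqrt T/n_1\to\infty$, the Bai–Wang $t$-statistic diverges. Appendix D gives the proof.

This attenuation bias is familiar from factor-augmented regression. Gonçalves and Perron (2014) and Jiang, Uematsu and Yamagata (2025) treat it when, for strong factors, $\sqrt T/n_1$ has a finite limit. Gong and Kim (2026) bootstrap the interactive-effects slope under serial correlation when the two panel dimensions are proportional. Zhang, Barigozzi and Cho (2026) obtain simultaneous intervals in factor models, also with restrictions on the dimensions. Yan and Wainwright (2024) give optimal entrywise intervals for untreated means under independent noise.

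### 2.2 Relationship with Instrumental-Variable Methods

Using some units as instruments for others goes back to Madansky (1964). See Harding, Lamarche and Muris (2022) for panels and Shi et al. (2021) for synthetic control. Anatolyev and Mikusheva (2022) instrument loadings estimated in one subperiod by loadings estimated in another. Juodis and Sarafidis (2022) obtain moment estimators of slopes that are free of incidental-parameter bias.

We borrow both kinds of splitting. Our contribution is to combine them so that factors, loadings and slopes have a joint expansion at arbitrary relative sample sizes, with a remainder that we show to be unavoidable.

### 2.3 Relationship with Inference under Degeneracy

The gradient of $\alpha_i'f_t$ vanishes at $\alpha_i=f_t=0$. Wald intervals need not be uniformly valid near such a point (Kasy, 2019). Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) address this problem with minimum-distance tests. We instead widen the Wald interval by a term that is negligible away from the degenerate point.

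## 3. Identification under Serial Correlation

The estimator rests on two exclusion restrictions.

a) Factors estimated from a separate group of controls are independent of the errors of all other units, given the factors, loadings and covariates. They are therefore valid instruments in time-series regressions, however slowly they converge. This removes the bias of order $1/n_1$.

b) Loadings estimated on a distant time window are almost uncorrelated with current errors. They are therefore valid instruments in cross-sectional regressions, up to an error of order $\rho$. This reduces the bias of order $1/T$ to order $\rho$.

Different dates need different instrument windows. To keep all dates in the same factor rotation, we take the regressor from one fixed window and change only the instrument.

The error $\rho$ reflects a limit of identification. With standard Gaussian loadings and Gaussian errors of covariance $\Omega$, the controls reveal only $FF'+\Omega$, where $F=(f_1,\dots,f_T)'$. A small change in the factor path can be offset by small changes in the entries of $\Omega$. For treated units, the same change can be offset by a change in $\beta_1$, which alters the causal effect. Proposition 2 makes this precise.

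## 4. Estimation and Inference

### 4.1 Factors Estimated from the Control Units

**Step 1.** Draw a set $\mathcal P$ of $m$ controls uniformly at random, where $m\to\infty$ and $m/n_1\to0$. Apply interactive-effects least squares to $\mathcal P$. This gives a slope $\tilde\beta$ and factors $Z=(z_1,\dots,z_T)'$ with $Z'Z/T=I_r$. Let $\mathcal K$ contain the other $N=n_1-m$ controls.

**Step 2.** Define the windows

$$\mathcal W_1=\{s\le T/5\},\qquad \mathcal W_2=\{2T/5<s\le3T/5\},\qquad \mathcal W_3=\{s>4T/5\}.$$

Let $G_a$ be the $T\times r$ matrix with rows $1\{s\in\mathcal W_a\}z_s'(\sum_{u\in\mathcal W_a}z_uz_u')^{-1}$. With $Y_k$ and $X_k$ stacked over time, put

$$w_{k,a}=G_a'(Y_k-X_k\tilde\beta),\qquad \ell_k(b)=G_2'(Y_k-X_kb).$$

Let $a(s)=3$ for $s\le T/2$ and $a(s)=1$ otherwise. For a trial slope $b$, set

$$\hat f_s(b)=\Big[\sum_{k\in\mathcal K}w_{k,a(s)}\ell_k(b)'\Big]^{-1}\sum_{k\in\mathcal K}w_{k,a(s)}(Y_{ks}-X_{ks}'b). \tag{4.1}$$

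**Step 3.** Divide the data outside $\mathcal P$ into three cells $g\in\{c,0,1\}$. Cell $c$ has the units $\mathcal K$ and all dates. Cell $d$ has the treated units and the dates $\mathcal T_d$. A subscript $g$ restricts a matrix to the dates of the cell. Let

$$\Pi_g(b)=I-\hat F_g(b)[Z_g'\hat F_g(b)]^{-1}Z_g'.$$

Take $\hat\beta_c$ to be the solution nearest to $\tilde\beta$ of

$$\sum_{k\in\mathcal K}X_k'\Pi_c(b)(Y_k-X_kb)=0. \tag{4.2}$$

With $\hat F=\hat F(\hat\beta_c)$ and $\Pi_d=\Pi_d(\hat\beta_c)$, compute

$$\hat\beta_d=\Big[\sum_{j\le n_0}X_{j,d}'\Pi_dX_{j,d}\Big]^{-1}\sum_{j\le n_0}X_{j,d}'\Pi_dY_{j,d},\qquad 
\hat\lambda_{k,g}=(Z_g'\hat F_g)^{-1}Z_g'(Y_{k,g}-X_{k,g}\hat\beta_g).$$

The estimator is

$$\hat\tau_{it}^*=\hat\alpha_i'\hat f_t+X_{it}'(\hat\beta_1-\hat\beta_0),\qquad \hat\alpha_i=\hat\lambda_{i,1}-\hat\lambda_{i,0}.$$

Appendix A.2 defines a variance estimator $\hat V_{it}$. It also defines $\hat P_{it}$, which estimates the standard deviation of the product of the errors in $\hat f_t$ and $\hat\alpha_i$. For a level $1-\gamma$, let $q=\Phi^{-1}(1-\gamma/2)$ and let $\kappa$ be the constant of Lemma 5, which depends only on $\gamma$. The confidence interval is

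$$\mathrm{CI}_{it}=\hat\tau_{it}^*\pm\big(q\hat V_{it}^{1/2}+\kappa\hat P_{it}\big).$$

All results hold along arbitrary sequences of models. In particular, $f_t$ and $\alpha_i$ may approach zero at any rate.

**Proposition 1.** *Let Assumptions 1–3 in the Appendix hold. Let $\min(n_1,T_0,T_1)\to\infty$, with $n_0\ge1$ arbitrary. Then:*

*(i) $\hat\tau_{it}^*-\tau_{it}^*=O_p(\delta_{it}+\rho)$.*

*Suppose also that Assumption 4 holds and that*

$$\rho=o_p(\delta_{it}). \tag{4.3}$$

*(ii) $\liminf\Pr(\tau_{it}^*\in\mathrm{CI}_{it})\ge1-\gamma$, and $\mathrm{CI}_{it}$ has length $O_p(\delta_{it})$.*

*(iii) If $\pi=o_p(\delta_{it})$, then $\hat P_{it}/\hat V_{it}^{1/2}\to_p0$ and*

$$\hat V_{it}^{-1/2}(\hat\tau_{it}^*-\tau_{it}^*)\Rightarrow N(0,1).$$

To compare this with Bai and Wang's theorem, read "nonzero" as bounded away from zero in probability. Assume, as they do, that the covariate term is nondegenerate when $f_t=0$.

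In cases (a) and (b), $\delta_{it}$ is at least of order $T_*^{-1/2}$. Both $\rho\le M/T$ and $\pi$ are of smaller order. Hence **asymptotic normality holds with no relative growth condition**.

In case (c), $\delta_{it}$ is at least of order $(n_*T_*)^{-1/2}$. The five conditions in (1.1) and (1.2) can therefore be replaced by

$$n_*T_*\rho^2\to0. \tag{4.4}$$

This follows from the first condition in (1.2) alone, and is vacuous when $\rho=0$. Under (4.4) the interval is valid for every ratio $n_0/n_1$. The statistic is also asymptotically normal if $n_0/n_1\to0$ or $T_*\|\alpha_i\|^2\to_p\infty$.

Under Bai and Wang's growth conditions, the two estimators have the same leading term. See Remark 2 in the Appendix.

### 4.2 Optimality of the Rate

Let $\underline\rho=\min_{s,u}c_{su}$. For sequences $\bar f\in[n_1^{-1/2},1]$ and $\bar\alpha\in[T_*^{-1/2},1]$, put

$$\bar\delta=\frac{\bar f}{\sqrt{T_*}}+\frac{\bar\alpha}{\sqrt{n_1}}+\frac1{\sqrt{n_0T_*}}.$$

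Call a sequence of models *admissible* if it satisfies Assumptions 1–3 with $r=p=1$, Gaussian errors, $|f_t|\le\bar f$, $|\alpha_i|\le\bar\alpha$ and $X_{it}=1$. Along such sequences $\delta_{it}\le2\bar\delta$.

**Proposition 2.** *Let $M\ge5$, $c_{ss}\ge2$ for all $s$, and $\min(n_1,T_0,T_1)\to\infty$.*

*(i) There are two admissible sequences such that, at each sample size, every estimator $\tilde\tau$ satisfies*

$$\Pr\big\{|\tilde\tau-\tau_{it}^*|\ge(\bar\delta+\underline\rho)/(48M)\big\}\ge1/4$$

*under one of them.*

*(ii) There are two admissible sequences with $f_t=\alpha_i=0$ and the following property. If statistics $\tilde\tau$ and $\tilde s>0$ satisfy $(\tilde\tau-\tau_{it}^*)/\tilde s\Rightarrow N(0,1)$ along both, then $\underline\rho=o_p(\tilde s)$.*

Suppose $c_{su}=C(1+|s-u|)^{-a}$ with $C\ge2$ and $a>1$. Then $\rho$ and $\underline\rho$ are both of order $T^{-a}$, so the minimax rate is

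$$\frac{\bar f}{\sqrt{T_*}}+\frac{\bar\alpha}{\sqrt{n_1}}+\frac1{\sqrt{n_0T_*}}+\frac1{T^a}.$$

Our estimator attains this rate without knowing $\bar f$, $\bar\alpha$ or $a$. By part (ii), no procedure gives centered normal inference at rate $\delta_{it}$ throughout case (c) unless (4.4) holds.

If $\beta_c=\beta_0$ is imposed, the lower bound holds with $T_1$ in place of $T_*$ in its third term.

### 4.3 Factors Estimated from All Units, Large $n_0$

The lower bound $\bar\alpha/\sqrt{n_1}$ comes from models in which the other treated units carry no information about $f_t$. When their loadings are pervasive, a faster rate is available.

Let $\mathcal A=\mathcal K\cup\{1,\dots,n_0\}$. For $k\in\mathcal A$, write $\lambda_k$, $\hat\lambda_k$ and $\hat\beta_{(k)}$ for the loading and the estimates in the cell containing $(k,t)$. Define

$$\check f_t=\Big[\sum_{k\in\mathcal A}\hat\lambda_k\hat\lambda_k'\Big]^{-1}\sum_{k\in\mathcal A}\hat\lambda_k(Y_{kt}-X_{kt}'\hat\beta_{(k)}),\qquad 
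\check\tau_{it}^*=\hat\alpha_i'\check f_t+X_{it}'(\hat\beta_1-\hat\beta_0).$$

**Proposition 3.** *Let Assumptions 1–4 hold, with $\min(n_0,n_1,T_0,T_1)\to\infty$ and $\|f_t\|^{-1}=O_p(1)$. Suppose the smallest eigenvalue of*

$$\frac1n\Big[\sum_{j\le n_0}\lambda_j(1)\lambda_j(1)'+\sum_{k>n_0}\lambda_k\lambda_k'\Big]$$

*is at least $1/M$ with probability tending to one. Then, with $\check V_{it}$ defined in Appendix C,*

$$\check V_{it}^{-1/2}(\check\tau_{it}^*-\tau_{it}^*)\Rightarrow N(0,1),\qquad 
\check V_{it}=O_p\Big(\frac1{T_*}+\frac{\|\alpha_i\|^2}{n_0+n_1}\Big).$$

The gain occurs even within (1.1). Take $n_0=T_0=T_1$, $n_1\asymp T^{0.6}$ and $\alpha_i\ne0$. The Bai–Wang estimator then converges at rate $T^{-0.3}$, while $\check\tau_{it}^*$ converges at rate $T^{-1/2}$. The latter rate persists however slowly $n_1$ diverges.

## 5. Conclusion

Inference on systematic causal effects does not require a panel of any particular shape. The remaining obstacle is error correlation across a fixed fraction of the sample, which can be confused with a change in the factor path.

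Our results retain strong factors, a known number of factors, strictly exogenous covariates and errors that are independent across units. They are asymptotic. We have not studied finite-sample performance, and the constant $\kappa$ supplied by our proof is conservative.

## Appendix A. Proof of Proposition 1

### A.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $M_A$ for the projection off the columns of $A$. For an array on a finite set $\mathcal S$, let

$$|A|_{j,\mathcal S}=\Big(|\mathcal S|^{-1}\sum_{x\in\mathcal S}\|A_x\|^j\Big)^{1/j}.$$

The set is omitted when it is clear. For random $x$, $o_p(x)$ means $x\,o_p(1)$, and likewise for $O_p$. The relation $x\asymp_py$ means $x=O_p(y)$ and $y=O_p(x)$. The inverses and roots used below exist with probability tending to one. Otherwise the estimators may be defined arbitrarily.

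Cell $g$ has $N_g$ units, $T_g$ dates and loadings $\lambda_{k,g}$. Thus $N_c=N$, $T_c=T$ and $N_d=n_0$. Sums over $k$ that involve $g$ run over the units of that cell.

Let $\mathcal D$ be the $\sigma$-field generated by all factors, loadings and covariates. Let $\mathcal G$ be generated by $\mathcal D$, the set $\mathcal P$ and the errors of the units in $\mathcal P$.

### A.2 Standard errors

Define

$$Q=\frac1N\sum_{k\in\mathcal K}\lambda_k\lambda_k',\qquad 
e_s(\eta)=Q^{-1}\frac1N\sum_{k\in\mathcal K}\lambda_k(\varepsilon_{ks}-X_{ks}'\eta),$$

and let $U_g(\eta)$ have rows $e_s(\eta)'$ over the dates of cell $g$. Put

$$S_g=\frac1{N_gT_g}\sum_kX_{k,g}'M_{F_g}X_{k,g},$$

$$\ddot X_k=M_F\Big(X_k-\frac1N\sum_{j\in\mathcal K}(\lambda_j'Q^{-1}\lambda_k)X_j\Big),\qquad D=\frac1{NT}\sum_{k\in\mathcal K}\ddot X_k'\ddot X_k.$$

The linear terms of the slope estimators are

$$\zeta_c=\frac{D^{-1}}{NT}\sum_{k\in\mathcal K}\ddot X_k'\varepsilon_k,\qquad 
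\zeta_d=\frac{S_d^{-1}}{n_0T_d}\sum_{j\le n_0}X_{j,d}'M_{F_d}\{\varepsilon_{j,d}-U_d(\zeta_c)\lambda_j(d)\}. \tag{A.1}$$

Let $\xi=(\xi_f',\xi_\alpha',\xi_\beta')'$, where

$$\xi_f=e_t(0),\qquad 
\xi_\alpha=\sum_{d=0}^1(-1)^{1-d}(F_d'F_d)^{-1}F_d'(\varepsilon_{i,d}-X_{i,d}\zeta_d),\qquad 
\xi_\beta=\zeta_1-\zeta_0. \tag{A.2}$$

These formulas give $\xi=\sum_{k\notin\mathcal P}\sum_s\psi_{ks}\varepsilon_{ks}$ with $\mathcal G$-measurable weights. Obtain $\hat\psi_{ks}$ by inserting the Step 3 factors and loadings into the weights, and let $\hat\varepsilon_{ks}$ be the Step 3 residuals. For an integer bandwidth $L\ge1$, the Newey–West (1987) estimator is

$$\hat\Sigma=\sum_{k\notin\mathcal P}\sum_{s,u}K_{su}\hat\psi_{ks}\hat\psi_{ku}'\hat\varepsilon_{ks}\hat\varepsilon_{ku},\qquad K_{su}=(1-|s-u|/L)_+.$$

With $\hat h=(\hat\alpha_i',\hat f_t',X_{it}')'$, set

$$\hat V_{it}=\hat h'\hat\Sigma\hat h,\qquad \hat P_{it}=\{\operatorname{tr}(\hat\Sigma_{ff}\hat\Sigma_{\alpha\alpha})\}^{1/2}.$$

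Define $V$ and $P$ in the same way from $h=(\alpha_i',f_t',X_{it}')'$ and $\Sigma=\operatorname{Var}(\xi\mid\mathcal G)$.

### A.3 Assumptions

The constant $M$ does not depend on the sample sizes.

**Assumption 1 (Moments).** Every factor, loading and covariate vector satisfies $\mathbb E\|\cdot\|^4\le M$.

**Assumption 2 (Rank).** Let $\Lambda$ be the matrix of control loadings, and let $\mathbf X(b)$ be the $n_1\times T$ matrix with entries $X_{ks}'b$. With probability tending to one:

1. The matrices $\Lambda'\Lambda/n_1$, $S_0$, $S_1$, and the averages of $f_sf_s'$ over each of $\mathcal T_0,\mathcal T_1,\mathcal W_1,\mathcal W_2,\mathcal W_3$ have all eigenvalues at least $1/M$.
2. $\|M_\Lambda\mathbf X(b)M_G\|_F^2\ge n_1T\|b\|^2/M$ for all $b$ and all $T\times r$ matrices $G$.

**Assumption 3 (Errors).** Given $\mathcal D$, the vectors $\varepsilon_k\in\mathbb R^T$, $k\le n$, are independent with mean zero. Their covariance matrices satisfy $\Omega_k\succeq I/M$ and $|\Omega_{k,su}|\le c_{su}$. Here $c$ is deterministic and symmetric, with $\max_s\sum_uc_{su}\le M$. For every matrix $A$,

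$$\operatorname{Var}(\varepsilon_k'A\varepsilon_k\mid\mathcal D)\le M\|A\|_F^2.$$

**Assumption 4 (Central limit theorem and bandwidth).**

1. There is a fixed function $\varpi$ with $\varpi(0+)=0$ such that the following holds for every nonzero array $v$. Given $\mathcal D$, the standardized sum $\sum v_{ks}\varepsilon_{ks}$ is within Kolmogorov distance $\varpi(\max|v_{ks}|/\|v\|_F)$ of $N(0,1)$.
2. $L/\min(n_1,T_*)\to0$ and $\max_s\sum_uc_{su}\min(1,|s-u|/L)\to0$.

**Remark 1.** These conditions are not literally a subset of those listed by Bai and Wang, partly because we prove the first-stage results that they cite. Assumptions 1 and 2(2) are the design conditions of Bai (2009). The row-sum bound is the serial-correlation condition in Assumption E of Bai (2003). The window conditions follow from their assumption $T^{-1}\sum_sf_sf_s'\to_p\Sigma_f>0$ when $(f_s)$ is a single sequence.

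The other error conditions replace their eighth moments and their nondegenerate central limit theorems for scores. Subject to $\Omega_k\succeq I/M$, they hold for linear processes with coefficients dominated by a summable sequence and conditionally independent, standardized innovations with bounded fourth moments. For such processes, Assumption 4(1) is the Berry–Esseen theorem, and Assumption 4(2) holds for any diverging $L=o(\min(n_1,T_*))$.

### A.4 Lemmas and proof

Conditioning on $\mathcal G$ rather than $\mathcal D$ does not change the law of the errors outside $\mathcal P$. Assumption 3 gives $\|\Omega_k\|\le M$. With rank-one $A$ and independence across units, it also gives

$$\mathbb E\Big[\Big(\sum_{k\notin\mathcal P}v_k'\varepsilon_k\Big)^4\,\Big|\,\mathcal G\Big]\le C\Big(\sum_k\|v_k\|^2\Big)^2 \tag{A.3}$$

for $\mathcal G$-measurable $v_k$. We use (A.3) and Markov's inequality to bound all linear forms in these errors.

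**Lemma 1 (The pilot).** *Under Assumptions 1–3, $Q^{-1}$ and $D^{-1}$ are $O_p(1)$, and $\tilde\beta-\beta_c=o_p(1)$. There are a $\mathcal G$-measurable matrix $R$ with $\|R\|+\|R^{-1}\|=O_p(1)$, and variables $\chi_s\ge\|f_s\|$ with $\mathbb E\chi_s^2\le C$, such that*

$$\|z_s-Rf_s\|\le o_p(1)\chi_s,$$

*where the $o_p(1)$ term does not depend on $s$.*

*Proof.* We first transfer the rank conditions to a uniformly random set $\mathcal J$ of controls with $|\mathcal J|\to\infty$. For any $\mathcal D$-measurable matrices $A_k$, the mean squared Frobenius distance between their average over $\mathcal J$ and their average over all controls is at most $\max_k\mathbb E\|A_k\|_F^2/|\mathcal J|$.

Apply this to $X_k'X_k/T$ and to $y_ky_k'$, where $y_k=(\lambda_k',\operatorname{vec}(X_k)'/\sqrt T)'$. The loading second moments then differ by $o_p(1)$. The matrix

$$B_{\mathcal J}(b)=\frac{\mathbf X_{\mathcal J}(b)'M_{\Lambda_{\mathcal J}}\mathbf X_{\mathcal J}(b)}{|\mathcal J|T}$$

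differs from its full-sample version by $o_p(1)$ in both trace and Frobenius norm, uniformly over unit $b$. The normalized left side of Assumption 2(2) is $\operatorname{tr}B-\operatorname{tr}\{(I-M_G)B\}$, and $\|I-M_G\|_F\le\sqrt r$. Hence both control rank conditions hold on $\mathcal P$ and on $\mathcal K$, with $2M$ in place of $M$. This bounds $Q^{-1}$ and $D^{-1}$.

For the rest of the proof, restrict all matrices to $\mathcal P$. Let $\mathbf E$ be the error matrix. Then

$$\|\mathbf E\|^4\le\sum_{k,j}(\varepsilon_k'\varepsilon_j)^2=O_p(mT^2+m^2T),$$

so $\|\mathbf E\|=o_p(\sqrt{mT})$. Put $\tilde\eta=\tilde\beta-\beta_c$ and $\mathbf D=\mathbf X(\tilde\eta)+\tilde\Lambda Z'-\Lambda F'$, where $\tilde\Lambda$ contains the fitted loadings.

Since $M_\Lambda\mathbf DM_Z=M_\Lambda\mathbf X(\tilde\eta)M_Z$, we have $\|\tilde\eta\|=O_p(\|\mathbf D\|_F/\sqrt{mT})$. It follows that $\|\tilde\Lambda Z'-\Lambda F'\|_F=O_p(\|\mathbf D\|_F)$. This matrix has rank at most $2r$, so the least squares inequality gives

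$$\|\mathbf D\|_F^2\le2\operatorname{tr}(\mathbf E'\mathbf D)\le O_p(1+\|\mathbf E\|)\,\|\mathbf D\|_F.$$

Thus $\tilde\eta=o_p(1)$ and $\|\tilde\Lambda Z'-\Lambda F'\|_F=o_p(\sqrt{mT})$.

Multiplying by $Z/T$ gives $\tilde\Lambda=\Lambda F'Z/T+o_p(\sqrt m)$. By Weyl's inequality, all singular values of $\tilde\Lambda$ are of order $\sqrt m$. Hence $R=(F'Z/T)^{-1}$ and its inverse are $O_p(1)$, and $\Lambda=\tilde\Lambda R+o_p(\sqrt m)$. The normal equations are

$$z_s=(\tilde\Lambda'\tilde\Lambda)^{-1}\tilde\Lambda'(\Lambda f_s+\varepsilon_{\cdot s}-X_{\cdot s}\tilde\eta).$$

They yield the claim with

$$\chi_s=\|f_s\|+m^{-1/2}\big(\|X_{\cdot s}\|_F+\|\varepsilon_{\cdot s}\|+\|\Lambda'\varepsilon_{\cdot s}\|\big).\qquad\blacksquare$$

Replace $f_s$ by $Rf_s$ and adjust the loadings accordingly. Then $G_2'F=I+o_p(1)$. After a second $\mathcal G$-measurable rotation, we may assume

$$G_2'F=I,\qquad |z-f|_{2,\mathcal S}=o_p(1)\ \text{ for each deterministic sequence of sets }\mathcal S. \tag{A.4}$$

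These rotations leave $\tau_{it}^*$, $h'\xi$, $\xi_f'\xi_\alpha$, $V$ and $P$ unchanged. They preserve the order of $\delta_{it}$, of the sample moments and of their inverses. We use this normalization from now on.

In the next two proofs, $\eta=b-\beta_c$ and $\Delta_s=\hat f_s(b)-f_s$. All bounds are uniform over $\eta$ in any given ball about zero whose deterministic radius tends to zero.

**Lemma 2 (Factor errors).** *Under Assumptions 1–3, there is a matrix $\Xi(\eta)=O_p((NT)^{-1/2}+\|\eta\|)$ with the following property. Let $\mathcal S$ be a deterministic set of dates. Let $v$ be $\mathcal G$-measurable and supported on $\mathcal S$, with $\|v\|=O_p(|\mathcal S|^{-1/2})$. Then*

$$\sum_sv_s\Delta_s=\sum_sv_s\{e_s(\eta)-\Xi(\eta)f_s\}+o_p\big((N|\mathcal S|)^{-1/2}+\|\eta\|\big)+O_p(\rho), \tag{A.5}$$

$$|\Delta|_{4,\mathcal S}=O_p(N^{-1/2}+T^{-1/2}+\|\eta\|). \tag{A.6}$$

*Proof.* Sums over $k$ run over $\mathcal K$. Write $w_{k,a}=\bar w_{k,a}+G_a'\varepsilon_k$, where $\bar w_{k,a}=G_a'(F\lambda_k-X_k\tilde\eta)$ is $\mathcal G$-measurable. By Lemma 1 and (A.3),

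$$\|G_a\|=O_p(T^{-1/2}),\qquad |\bar w_{\cdot,a}-\lambda|_2=o_p(1),\qquad |G_a'\varepsilon_\cdot|_2=O_p(T^{-1/2}).$$

By (A.4), $\ell_k(b)=\lambda_k+G_2'(\varepsilon_k-X_k\eta)$. Hence $\hat Q_a=N^{-1}\sum_kw_{k,a}\ell_k(b)'=Q+o_p(1)$. For $a=a(s)$, (4.1) gives the identity

$$\Delta_s=\hat Q_a^{-1}\frac1N\sum_kw_{k,a}\{\varepsilon_{ks}-X_{ks}'\eta-(\varepsilon_k-X_k\eta)'G_2f_s\}. \tag{A.7}$$

Suppose $v$ is as in the lemma and vanishes at dates less than $T/5$ from $\mathcal W_a$. We claim that

$$\frac1N\sum_k(w_{k,a}-\lambda_k)\varepsilon_k'v=o_p\big((N|\mathcal S|)^{-1/2}\big)+O_p(\rho). \tag{A.8}$$

The part involving $\bar w_{k,a}-\lambda_k$ is covered by (A.3). The remaining part is $N^{-1}\sum_kG_a'\varepsilon_k\varepsilon_k'v$. By Assumption 3, its conditional standard deviation is $O_p(\|v\|/\sqrt{NT})$. Its conditional mean is at most $O_p(1)$ times

$$\frac1T\sum_{s,u}c_{su}|v_s|\chi_u\le\Big(\frac1T\sum_{s,u}c_{su}v_s^2\Big)^{1/2}\Big(\frac1T\sum_{s,u}c_{su}\chi_u^2\Big)^{1/2},$$

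where the sums run over $s\in\mathcal S$ and $|u-s|\ge T/5$. The first bracket is at most $\rho\|v\|^2$. The second has expectation at most $C\rho|\mathcal S|$. This proves (A.8).

Now split the sum in (A.5) according to $a(s)$. Apply (A.8) to each half of $v$. Apply it also to the columns of $G_2$, with $\mathcal S=\mathcal W_2$, noting that $\sum_s|v_s|\|f_s\|=O_p(1)$.

In the terms of (A.7) that contain $\eta$, replacing $w_{k,a}$ by $\lambda_k$ costs $o_p(\|\eta\|)$, by Cauchy–Schwarz. The resulting leading terms are $O_p((N|\mathcal S|)^{-1/2}+\|\eta\|)$, so we may replace $\hat Q_a$ by $Q$. This proves (A.5) with

$$\Xi(\eta)=Q^{-1}\frac1N\sum_k\lambda_k(\varepsilon_k-X_k\eta)'G_2,$$

which is the same for both halves.

For (A.6), the term $N^{-1}\sum_k\bar w_{k,a}\varepsilon_{ks}$ has $|\cdot|_{4,\mathcal S}$ norm $O_p(N^{-1/2})$ by (A.3). Cauchy–Schwarz over $k$ bounds every other term of (A.7) by $O_p(T^{-1/2}+\|\eta\|)$ in that norm. ∎

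**Lemma 3 (Slopes and loadings).** *Under Assumptions 1–3, for each cell $g$,*

$$\hat\beta_g-\beta_g=\zeta_g+o_p\big(\{\min(N_g,N)T_g\}^{-1/2}\big)+O_p(\rho), \tag{A.9}$$

$$\hat\lambda_{k,g}-\lambda_{k,g}=(F_g'F_g)^{-1}F_g'(\varepsilon_{k,g}-X_{k,g}\zeta_g)+o_p(T_g^{-1/2}), \tag{A.10}$$

$$\hat f_t-f_t=\xi_f+o_p(n_1^{-1/2})+O_p(\rho). \tag{A.11}$$

*Equation (A.10) holds for $k=i$, and also in $|\cdot|_4$ norm over the units of the cell.*

*Proof.* We suppress the cell subscript on matrices and loadings. Define

$$\Pi^0=I-F(Z'F)^{-1}Z',\qquad J=\{Z'\hat F(b)\}^{-1}Z'F,\qquad \nu_k=(Z'F)^{-1}Z'\varepsilon_k.$$

By (A.4) and (A.6), $J=I+o_p(1)$, and both $\Pi^0$ and $\Pi(b)$ are within $o_p(1)$ of $M_F$ in spectral norm. Since $Z'\Pi(b)=0$, we have $\Pi(b)=\Pi^0\Pi(b)$. Together with $\Pi^0F=0$, this gives the identity

$$\Pi(b)(F\lambda_k+\varepsilon_k)=\Pi^0\varepsilon_k-\Pi^0\Delta J\lambda_k-\Pi^0\Delta J\nu_k. \tag{A.12}$$

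Multiply (A.12) by $X_k'/(N_gT_g)$ and sum over the cell. Let $x_k$ denote a given column of $\Pi^{0\prime}X_k$. It is $\mathcal G$-measurable and satisfies $F'x_k=0$.

The last term contributes

$$-\frac1{T_g}\operatorname{tr}\Big(\Delta J\,\frac1{N_g}\sum_k\nu_kx_k'\Big).$$

Conditional independence gives $\|N_g^{-1}\sum_k\nu_kx_k'\|_F=O_p(N_g^{-1/2})$. Since $\|\Delta\|_F=o_p(\sqrt{T_g})$, this contribution is $o_p((N_gT_g)^{-1/2})$.

For the middle term, apply (A.5) to the columns $v$ of $(N_gT_g)^{-1}\sum_kx_k\lambda_k'$. They have norm $O_p(T_g^{-1/2})$ and satisfy $F'v=0$, so the term in $\Xi$ vanishes. We then replace $J$ by $I$. Finally we replace $\Pi^0$ by $M_F$, using (A.3) and the $\mathcal G$-measurability of $\Pi^0-M_F$. The result is

$$
\begin{aligned}
\frac1{N_gT_g}\sum_kX_k'\Pi(b)(Y_k-X_k\beta_g)
={}&\frac1{N_gT_g}\sum_kX_k'M_F\{\varepsilon_k-U_g(\eta)\lambda_k\}\\
&+o_p\big(\{\min(N_g,N)T_g\}^{-1/2}+\|\eta\|\big)+O_p(\rho).
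\end{aligned}\tag{A.13}
$$

Also $(N_gT_g)^{-1}\sum_kX_k'\Pi(b)X_k=S_g+o_p(1)$.

Take $g=c$, substitute the definition of $U_c(\eta)$, and use $\sum_k\ddot X_k'X_k=NTD$. The left side of (4.2), multiplied by $D^{-1}/(NT)$, becomes

$$\Psi(\eta)=\zeta_c-\eta+o_p\big((NT)^{-1/2}+\|\eta\|\big)+O_p(\rho). \tag{A.14}$$

Here $\zeta_c=O_p((NT)^{-1/2})$ and $\rho\le M/T$. With probability tending to one, $\eta\mapsto\eta+\Psi(\eta)$ is therefore a continuous map of the ball of radius $T^{-1/2}$ into itself. Brouwer's theorem gives a root in that ball. Because $\tilde\beta$ is consistent, the root nearest to it is also consistent, and (A.14) applies to that root. This proves (A.9) for $g=c$. Evaluating (A.13) at $b=\hat\beta_c$ proves it for $g=0,1$.

Next, with $b=\hat\beta_c$,

$$\hat\lambda_k-\lambda_k=J(Z'F)^{-1}Z'\{\varepsilon_k-\Delta\lambda_k-X_k(\hat\beta_g-\beta_g)\}.$$

Equation (A.5), applied to the columns of $Z/T_g$, gives

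$$Z'\Delta/T_g=O_p((NT_g)^{-1/2}+\rho)=o_p(T_g^{-1/2}).$$

The $\mathcal G$-measurable matrix $(Z'F)^{-1}Z'-(F'F)^{-1}F'$ has norm $o_p(T_g^{-1/2})$. Hence (A.3) and (A.9) imply (A.10). Equation (A.11) is (A.5) with $\mathcal S=\{t\}$. ∎

Put

$$H=\operatorname{diag}\big(n_1^{-1/2}I_r,\ T_*^{-1/2}I_r,\ (n_*T_*)^{-1/2}I_p\big),\qquad \bar\Sigma=H^{-1}\Sigma H^{-1}.$$

**Lemma 4 (Normal approximation and variance estimation).** *Under Assumptions 1–3, $\bar\Sigma=O_p(1)$. If Assumption 4 also holds, then $H^{-1}\hat\Sigma H^{-1}-\bar\Sigma=o_p(1)$, and for each fixed vector $x$,*

$$\mathbb E[\exp(\mathrm i\,x'H^{-1}\xi)\mid\mathcal G]-\exp(-x'\bar\Sigma x/2)\to_p0.$$

*Proof.* Let $\epsilon=\min(n_1,T_*)^{-1/2}$ and $v_{ks}=x'H^{-1}\psi_{ks}$. By (A.1) and (A.2), $x'H^{-1}\xi$ is a sum of a fixed number of terms

$$|\mathcal R|^{-1/2}\sum_{(k,s)\in\mathcal R}\varphi_{ks}\varepsilon_{ks},\qquad |\varphi|_{4,\mathcal R}=O_p(1).$$

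Each $\mathcal R$ is one of the rectangles $\mathcal K\times\{t\}$, $\{i\}\times\mathcal T_d$, $\mathcal K\times\mathcal T_d$, or a whole cell. Each has at least $\min(N,T_*)$ elements. Therefore

$$\sum v_{ks}^2=O_p(1),\qquad \sum v_{ks}^4=O_p(\epsilon^2).$$

This bounds $\bar\Sigma$ and shows that $\bar v=\max|v_{ks}|\to_p0$. If $\|v\|_F^2>\bar v$, Assumption 4(1) applies with a ratio of at most $\bar v^{1/2}$. Otherwise both characteristic functions are close to one. This proves the normal approximation.

Consider next the infeasible estimator $\sum_k\sum_{s,u}K_{su}v_{ks}v_{ku}\varepsilon_{ks}\varepsilon_{ku}$ of $x'\bar\Sigma x$. Its conditional bias is at most

$$\|v\|_F^2\max_s\sum_uc_{su}(1-K_{su})=o_p(1).$$

The row sums of $K$ are at most $L$. By Assumption 3, its conditional variance is thus at most $ML\sum v_{ks}^4=O_p(L\epsilon^2)=o_p(1)$.

It remains to insert the estimates. By (A.6) and Lemma 3, the errors in the factors, loadings and slopes are $O_p(\epsilon)$ in $|\cdot|_4$ norm on the sides of each rectangle. Hence $|\hat\varepsilon-\varepsilon|_{4,\mathcal R}=O_p(\epsilon)$.

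The arrays $\varphi$ are built by finitely many additions and operations of three types:

- multiplying an array indexed by units with one indexed by dates;
- averaging a product of two arrays over a common index;
- multiplying by a fixed-dimensional moment matrix, or by an inverse that is $O_p(1)$.

Each operation is Lipschitz in $|\cdot|_4$ with an $O_p(1)$ constant. For the first, the norm is at most the product of the two norms. For the second, use Cauchy–Schwarz and Jensen's inequality. Hence $|\hat\varphi-\varphi|_{4,\mathcal R}=O_p(\epsilon)$, and Hölder's inequality gives

$$\sum_{k,s}(\hat v_{ks}\hat\varepsilon_{ks}-v_{ks}\varepsilon_{ks})^2=O_p(\epsilon^2).$$

The matrix $K$ is positive semidefinite with $\|K\|\le L$. The square roots of the feasible and infeasible estimators therefore differ by $O_p(\sqrt L\,\epsilon)=o_p(1)$. Since $x$ is arbitrary, the matrix claim follows. ∎

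**Lemma 5 (A Gaussian inequality).** *There is a finite $\kappa$, depending only on $\gamma$, with the following property. Let $\omega\sim N(0,I)$. For every vector $\mu$ and symmetric matrix $A$ of trace zero, not both zero,*

$$\Pr\big\{|\mu'\omega+\omega'A\omega|<q\|\mu+2A\omega\|+\kappa\|A\|_F\big\}\ge1-\gamma.$$

*Proof.* The case $A=0$ is immediate, so rescale to $\|A\|_F=1$. Write $\mu=\|\mu\|e$ with $e$ a unit vector, and $\omega=Ue+\omega_\perp$ with $U=e'\omega$. Put $B=e'A\omega_\perp$ and $C=\omega_\perp'A\omega_\perp$. These are independent of $U$, with $\mathbb EB^2\le1$ and $\mathbb EC^2\le3$. We have

$$|\mu'\omega+\omega'A\omega|\le\|\mu\||U|+U^2+2|UB|+|C|,\qquad \|\mu+2A\omega\|\ge\|\mu\|-2|U|-2|B|.$$

The event in the lemma therefore occurs whenever $|U|\le q+1$ and $\|\mu\|(|U|-q)<\kappa-W$, where

$$W=(q+1)(3q+1)+(4q+2)|B|+|C|,\qquad (\mathbb EW^2)^{1/2}\le\bar W:=3q^2+8q+5.$$

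If $\|\mu\|\le\kappa$, it suffices that $|U|\le q+1/2$ and $W<\kappa/2$. This has probability at least

$$\Pr(|U|\le q+1/2)\,(1-4\bar W^2/\kappa^2).$$

If $\|\mu\|>\kappa$, it suffices that $|U|<q+(\kappa-W)/\|\mu\|$, and this bound is below $q+1$. With $\phi$ the standard normal density, the probability of this event minus $1-\gamma$ is at least

$$\frac2{\|\mu\|}\big[\phi(q+1)\mathbb E(\kappa-W)_+-\phi(0)\mathbb E(W-\kappa)_+\big]\ge\frac2{\|\mu\|}\big[\phi(q+1)(\kappa-\bar W)-\phi(0)\bar W\big].$$

Choose $\kappa$ so that the first bound is at least $1-\gamma$ and the last bracket is nonnegative. ∎

**Proof of Proposition 1.** Insert Lemma 3 into the identity

$$\hat\alpha_i'\hat f_t-\alpha_i'f_t=\alpha_i'(\hat f_t-f_t)+f_t'(\hat\alpha_i-\alpha_i)+(\hat f_t-f_t)'(\hat\alpha_i-\alpha_i)$$

and into the covariate term. Since $\|Hh\|+\pi=O_p(\delta_{it})$, we obtain

$$\hat\tau_{it}^*-\tau_{it}^*=h'\xi+\xi_f'\xi_\alpha+o_p(\delta_{it})+O_p(\rho). \tag{A.15}$$

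Part (i) follows because $H^{-1}\xi=O_p(1)$.

We next find the order of $\sigma=V^{1/2}+P$. With $x_d=X_{it}-X_{i,d}'F_d(F_d'F_d)^{-1}f_t$,

$$h'\xi=\alpha_i'\xi_f+\sum_d(-1)^{1-d}\{f_t'(F_d'F_d)^{-1}F_d'\varepsilon_{i,d}+x_d'\zeta_d\}. \tag{A.16}$$

Because $F_d'M_{F_d}=0$, the weights on the treated errors have squared norm

$$\sum_d\Big\{f_t'(F_d'F_d)^{-1}f_t+\frac{x_d'S_d^{-1}x_d}{n_0T_d}\Big\}\asymp_p\frac{\|f_t\|^2}{T_*}+\frac{\|X_{it}\|^2}{n_0T_*}.$$

By Assumption 3, their contribution to $V$ has the same order. The control errors contribute $\alpha_i'\xi_f$, whose standard deviation is $\asymp_p\|\alpha_i\|/\sqrt{n_1}$, and a term with standard deviation $O_p(\pi)$.

The same calculations show that $\bar\Sigma_{ff}$ and $\bar\Sigma_{\alpha\alpha}$ have $O_p(1)$ inverses, so $P\asymp_p\pi$. Therefore $\sigma\asymp_p\delta_{it}$. Also $\bar\Sigma_{f\alpha}=o_p(1)$, since the control part of $\xi_\alpha$ has standard deviation $O_p(\pi)$.

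Now impose (4.3) and Assumption 4. By tightness and Lemma 4, every subsequence has a further subsequence along which

$$(Hh/\sigma,\ \pi/\sigma,\ \bar\Sigma,\ H^{-1}\xi)\Rightarrow(h_0,\ \pi_0,\ \Sigma_0,\ \Sigma_0^{1/2}\omega),$$

where $\omega$ is standard normal and independent of $(h_0,\pi_0,\Sigma_0)$.

Let $B_0$ be the symmetric matrix with $x'B_0x=x_f'x_\alpha$ for all $x$. Lemma 3 and (4.3) give

$$H\hat h=Hh+2\pi B_0H^{-1}\xi+o_p(\sigma).$$

Put $\mu=\Sigma_0^{1/2}h_0$ and $A=\pi_0\Sigma_0^{1/2}B_0\Sigma_0^{1/2}$. Since $\Sigma_{0,f\alpha}=0$, we have $\operatorname{tr}A=0$ and $2\|A\|_F^2=\pi_0^2\operatorname{tr}(\Sigma_{0,ff}\Sigma_{0,\alpha\alpha})$. By (A.15) and Lemma 4,

$$\sigma^{-1}\big(\hat\tau_{it}^*-\tau_{it}^*,\ \hat V_{it}^{1/2},\ \hat P_{it}\big)\Rightarrow\big(\mu'\omega+\omega'A\omega,\ \|\mu+2A\omega\|,\ \sqrt2\|A\|_F\big),$$

with $\|\mu\|+\sqrt2\|A\|_F=1$.

Apply Lemma 5 conditionally on $(\mu,A)$. The portmanteau theorem for open sets then gives the coverage in (ii), and the length is $O_p(\sigma)$. If $\pi=o_p(\delta_{it})$, then $A=0$ and $\|\mu\|=1$, which gives (iii). ∎

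**Remark 2.** Suppose $\pi+\rho=o_p(\delta_{it})$, as under Bai and Wang's conditions. The product in (A.15) and the control parts of $\zeta_0$ and $\zeta_1$ are then negligible. Omitting $m=o(n_1)$ controls changes $\xi_f$ by $o_p(n_1^{-1/2})$. What remains of (A.16) is the leading term of their estimator.

## Appendix B. Proof of Proposition 2

We use Le Cam's two-point method, with four pairs of models.

In the baseline model, the control loadings, the control covariates and all errors are i.i.d. $N(0,1)$. All slopes and treated loadings are zero. For $s\ne t$, let $f_s=1$ and $X_{js}=(-1)^s$ for $j\le n_0$. At date $t$, let $f_t=0$, $X_{it}=1$, and $X_{jt}=0$ for the other treated units.

Assumptions 1, 2(1) and 3 are immediate. Assumption 2(2) follows from

$$\|M_\Lambda\mathbf X(1)M_G\|_F^2\ge\|\mathbf X(1)\|_F^2-2\|\mathbf X(1)\|^2=n_1T\{1+o_p(1)\}.$$

The modifications below preserve Assumptions 1 and 2. Let $d_*$ index the shorter regime.

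*Pair 1.* Set $f_t=\bar f$. Compare $\lambda_i(d_*)=0$ with $\lambda_i(d_*)=1/(2\sqrt{T_*})$. The effects differ by $\bar f/(2\sqrt{T_*})$.

*Pair 2.* Set $\lambda_i(1)=\bar\alpha$. Compare $f_t=0$ with $f_t=1/(2\sqrt{n_1})$. The effects differ by $\bar\alpha/(2\sqrt{n_1})$.

*Pair 3.* Compare $\beta_{d_*}=0$ with $\beta_{d_*}=1/(2\sqrt{n_0T_*})$. The effects differ by $1/(2\sqrt{n_0T_*})$. If $\beta_c=\beta_0$ is imposed, use regime 1 and $T_1$ here.

In each of these pairs, given the loadings and covariates, the outcomes are Gaussian with identity covariance. The expected squared distance between the two mean vectors is at most $1/2$. The total variation distance between the laws of the data is therefore at most $1/2$.

*Pair 4.* Set all treated loadings to one in both regimes. This is the first model, and its effect is zero. Let

$$\theta=\underline\rho/(6M),\qquad y_s=(-1)^s1\{s>T_0,\ s\ne t\}.$$

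In the second model, set $\beta_1=\theta$ and $F^\dagger=F-\theta y$. Give the control errors the Gaussian law with covariance

$$\Omega^\dagger=I+FF'-F^\dagger F^{\dagger\prime}.$$

Every entry of $\Omega^\dagger-I$ is at most $3\theta\le\underline\rho$ in absolute value. Since $T\underline\rho\le M$, we have $\|\Omega^\dagger-I\|\le1/2$. Also

$$\operatorname{Var}(\varepsilon_k'A\varepsilon_k)\le2\|\Omega^\dagger\|^2\|A\|_F^2\le5\|A\|_F^2.$$

The second model is thus admissible, with $f_t^\dagger=\alpha_i=0$ and effect $\theta$.

In both models the control outcome vectors are i.i.d. $N(0,FF'+I)$, independently of the other observed data. The treated means agree except at $(i,t)$, where they differ by $\theta$. The total variation distance is at most $\theta/2\to0$.

For (i), choose at each sample size the pair with the largest difference in effects. That difference is at least $(\bar\delta+\underline\rho)/(24M)$. The two laws are within $1/2$ in total variation. Any estimator therefore errs by at least half the difference, with probability at least $1/4$, under one of them.

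For (ii), use Pair 4. Under its first model, both $\tilde\tau/\tilde s$ and $(\tilde\tau-\theta)/\tilde s$ converge to $N(0,1)$. The nonnegative variable

$$\arctan(\tilde\tau/\tilde s)-\arctan\{(\tilde\tau-\theta)/\tilde s\}$$

then has expectation tending to zero. Both arguments are tight, so $\theta/\tilde s\to_p0$. ∎

## Appendix C. Proof of Proposition 3

Let $\bar n=|\mathcal A|=n-m$, and define

$$\bar Q=\frac1{\bar n}\sum_{k\in\mathcal A}\lambda_k\lambda_k',\qquad \check\xi_f=\bar Q^{-1}\frac1{\bar n}\sum_{k\in\mathcal A}\lambda_k\varepsilon_{kt}.$$

Since $m/n\to0$, $\bar Q^{-1}=O_p(1)$. Define $\check\xi$ and $\check V_{it}$ as in Appendix A.2, with $\check\xi_f$ in place of $\xi_f$ and with $\check f_t$ in place of $\hat f_t$ in $\hat h$.

Let $\nu_k=(F_g'F_g)^{-1}F_g'\varepsilon_{k,g}$, where $g\in\{c,1\}$ is the cell containing $(k,t)$. Because $n_*\to\infty$, Lemma 3 shows that both slope errors and $|\hat\lambda-\lambda-\nu|_{2,\mathcal A}$ are $o_p(T_1^{-1/2})$. Also $|\nu|_2=O_p(T_1^{-1/2})$. Substitution into $\check f_t$ and Cauchy–Schwarz give

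$$\check f_t-f_t=\{\bar Q+o_p(1)\}^{-1}\frac1{\bar n}\sum_{k\in\mathcal A}\big(\lambda_k\varepsilon_{kt}+\nu_k\varepsilon_{kt}-\lambda_k\nu_k'f_t\big)+o_p(T_1^{-1/2}).$$

The average of the third term is $O_p((nT_1)^{-1/2})$ by (A.3). By Assumption 3, the average of the second term has conditional standard deviation of the same order. Its conditional mean is bounded by $O_p(T_1^{-1})\sum_uc_{tu}\|f_u\|=O_p(T_1^{-1})$. Hence

$$\check f_t-f_t=\check\xi_f+o_p(n^{-1/2}+T_1^{-1/2}).$$

With $\check\delta=T_*^{-1/2}+\|\alpha_i\|n^{-1/2}$, it follows that

$$\check\tau_{it}^*-\tau_{it}^*=h'\check\xi+o_p(\check\delta).$$

Consider (A.16) with $\check\xi_f$ in place of $\xi_f$. The weights of $x_d'\zeta_d$ have norm $o_p(T_*^{-1/2})$. The weights of $\alpha_i'\check\xi_f$ have norm $\asymp_p\|\alpha_i\|n^{-1/2}$, and those of the remaining terms have norm $\asymp_pT_*^{-1/2}$. The last two arrays overlap only at $(i,t)$, where the weight of $\alpha_i'\check\xi_f$ is $O_p(\|\alpha_i\|/n)$. Thus $\operatorname{Var}(h'\check\xi\mid\mathcal G)\asymp_p\check\delta^2$.

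The proof of Lemma 4 applies with the rectangle $\mathcal A\times\{t\}$ in place of $\mathcal K\times\{t\}$, and with $n^{-1/2}$ in the first block of $H$. For this $H$, we have $Hh=O_p(\check\delta)$, and the estimation error in $Hh$ is $o_p(T_*^{-1/2})$. Therefore $\check V_{it}/\operatorname{Var}(h'\check\xi\mid\mathcal G)\to_p1$. The subsequence argument of Proposition 1, with $A=0$, gives the normal limit. ∎

## Appendix D. Proof for Example 1

Write the control matrix as $\mathbf Y=\mathbf 1F'+\mathbf E$ and let $w=\mathbf 1/\sqrt{n_1}$. A second-moment calculation gives

$$\big\|\mathbf Y\mathbf Y'-TI-n_1\|F\|^2ww'\big\|=O_p(n_1\sqrt T).$$

By the Davis–Kahan inequality, the leading unit eigenvector $\hat w$ of $\mathbf Y\mathbf Y'$, suitably signed, satisfies $\|\hat w-w\|=O_p(T^{-1/2})$.

The $t$-statistic does not depend on the scale of the principal component, so take it to be $\mathbf Y'\hat w/(\sqrt{n_1}\,w'\hat w)$. Since $\|\mathbf E\|=O_p(\sqrt T)$, this equals $F+\mathbf E'\mathbf 1/n_1$ plus a vector of norm $O_p(n_1^{-1/2})$.

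The least squares loading in regime $d$ is therefore $4^d/(4^d+1/n_1)+O_p(T^{-1/2})$. The estimated effect is $\{3+o_p(1)\}/(2n_1)$. The regression part of the Bai–Wang variance estimator is $O_p(T^{-1})$. Its factor part is $O_p(n_1^{-1})$ times the squared estimated loading change, and so is $O_p(n_1^{-3})$. Both parts are $o_p(n_1^{-2})$, so the statistic diverges. ∎
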